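# CAYLEY'S PROBLEM FOR SECANT-LIKE METHODS ON QUADRATIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secant-like methods form a family joining the secant method ($\lambda=0$) to Newton's method ($\lambda=1$). We describe their whole convergence domain for a complex quadratic polynomial with distinct roots. For every $0<\lambda<1$, the starting pairs that lead to a given root form a connected open subset of $\mathbb C^2$. The remaining pairs form the common boundary of these two sets. This boundary has Hausdorff dimension three, so the method converges from almost every pair. It is a $C^1$ hypersurface outside a locally finite set if and only if $\lambda\ge 1/4$. The proofs rest on an estimate for the scalar sequences that arise when the iterates keep changing sides.

*Key words and phrases*: Secant-like methods, Cayley's problem, Convergence domain, Basin boundary, Birational map.

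## 1. INTRODUCTION

Let $F$ be a complex quadratic polynomial with two distinct roots, and let $[y,x;F]$ be its first divided difference. We consider the equation $F(x)=0$ and the secant-like method of [9],

$$
y_n=\lambda x_n+(1-\lambda)x_{n-1},\qquad x_{n+1}=x_n-[y_n,x_n;F]^{-1}F(x_n),\qquad n\ge0, \tag{1.1}
$$

where $\lambda\in[0,1]$ and $(x_{-1},x_0)\in\mathbb C^2$. The method is affine invariant, so we take $F(x)=x^2-1$. Then

$$
x_{n+1}=x_n\oplus y_n,\qquad\text{where}\quad a\oplus b=\frac{ab+1}{a+b}. \tag{1.2}
$$

The method *breaks down* if $x_n+y_n=0$ for some $n$, even if $x_n$ is a root. The basins $\mathcal A_\pm$ consist of the pairs for which there is no breakdown and $x_n\to\pm1$. We put $J=\mathbb C^2\setminus(\mathcal A_+\cup\mathcal A_-)$.

The semilocal criterion of [9] was weakened in [6], and again by Argyros, Ezquerro, Hernández-Verón, Hilout and Magreñán [1]. These criteria hold in Banach spaces and give subsets of the convergence domain. They leave open how large that domain actually is and what its boundary looks like, even for a scalar quadratic.

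For $\lambda=1$ this is Cayley's problem, and the answer goes back to Schröder [12] and Cayley [5]: the basins are separated by $\operatorname{Re}x_0=0$. The reason is that $w(x)=(x-1)/(x+1)$ satisfies

$$
w(a\oplus b)=w(a)\,w(b). \tag{1.3}
$$

The same identity solves the case $\lambda=0$. Barring breakdown, the limit is then decided by the sign of $\log|w(x_{-1})|+\frac{1+\sqrt5}{2}\log|w(x_0)|$. The secant method is studied as a dynamical system in [2, 7, 8], and several methods with memory are studied on quadratics in [4].

For $0<\lambda<1$, forming $y_n$ does not commute with $w$, and (1.3) no longer solves the recurrence. We know of no earlier description of the basins in this range. We prove the following for every such $\lambda$.

- Each basin is connected, and $J$ is the boundary of each.
- $J$ has Hausdorff dimension three. Near each of its points, apart from a set of dimension at most two, it is a Lipschitz hypersurface.
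- $J$ is a $C^1$ hypersurface outside a locally finite set exactly when $\lambda\ge1/4$.

By contrast, the forward Julia set of a polynomial automorphism of $\mathbb C^2$ with positive entropy is never a $C^1$ manifold [3].

The use of two invariant bidiscs and of cones pointing into them comes from the theory of two-dimensional Blaschke products; see Pujals and Roeder [11]. Here the map has a point of indeterminacy on the invariant torus, and no hyperbolicity is assumed. Lemma 2.1 takes its place.

Section 2 treats the auxiliary sequences first and then proves the two theorems. Section 3 gives examples in exact arithmetic, and Section 4 concludes.

## 2. GLOBAL CONVERGENCE OF SECANT-LIKE METHODS

Fix $0<\lambda<1$, and put $\mu=1-\lambda$ and $H=\{x:\operatorname{Re}x>0\}$. The letter $C$ denotes positive constants depending only on $\lambda$. Define

$$
\langle x\rangle=\sqrt{1+|x|^2},\qquad e(x)=\frac{|\operatorname{Re}x|}{\langle x\rangle},\qquad \vartheta(x)=\arg(1-x^2).
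$$

Direct expansion gives

$$
\begin{aligned}
|a+b|^2\operatorname{Re}(a\oplus b)&=\langle b\rangle^2\operatorname{Re}a+\langle a\rangle^2\operatorname{Re}b,\\
|a+b|^2\langle a\oplus b\rangle^2&=\langle a\rangle^2\langle b\rangle^2+4\operatorname{Re}a\operatorname{Re}b .
\end{aligned} \tag{2.1}
$$

Since $\operatorname{Re}(1-x^2)=(1-2e(x)^2)\langle x\rangle^2$, we also have

$$
\tfrac12\langle x\rangle^2\le|1-x^2|\le\langle x\rangle^2\qquad\text{if } e(x)\le\tfrac12 . \tag{2.2}
$$

A *chain* is a sequence $a_0,a_1,\dots$ in $H$, either infinite ($L=\infty$) or followed by one last term $a_L$ with $\operatorname{Re}a_L=0$, such that

$$
\mu a_{j-1}=\lambda a_j+z_j,\qquad z_j=a_j\oplus a_{j+1},\qquad 1\le j<L. \tag{2.3}
$$

By (2.1), $z_j\in H$. In particular, $\lambda\operatorname{Re}a_j\le\mu\operatorname{Re}a_{j-1}$.

**Lemma 2.1.** *There are $\delta_0,C_0>0$, depending only on $\lambda$, such that every chain with $e(a_0)\le\delta_0$ satisfies*

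$$
e(a_j),\ e(z_j)\le C_0e(a_0)\le\tfrac12
$$

*and*

$$
\sum_{1\le j<L}\Big(|\vartheta(a_{j-1})-\vartheta(z_j)|+|\vartheta(a_j)-\vartheta(z_j)|\Big)\le C_0e(a_0). \tag{2.4}
$$

*Proof.* **Step 1: a positive recurrence.** Write $e_j=e(a_j)$ and

$$
k_j=\frac{\langle z_j\rangle}{\langle a_j\rangle},\quad l_j=\frac{\langle z_j\rangle}{\langle a_{j+1}\rangle},\quad h_j=\frac{\mu\langle a_{j-1}\rangle}{\langle a_j\rangle},\quad \Gamma_j=1+\frac{4e_je_{j+1}}{\langle a_j\rangle\langle a_{j+1}\rangle}\in[1,2].
$$

Equations (2.1) and (2.3) give

$$
k_j=\frac{\sqrt{\Gamma_j}\,\langle a_{j+1}\rangle}{|a_j+a_{j+1}|},\qquad l_j=\frac{\sqrt{\Gamma_j}\,\langle a_j\rangle}{|a_j+a_{j+1}|}, \tag{2.5}
$$

$$
\Gamma_je(z_j)=k_je_j+l_je_{j+1},\qquad h_je_{j-1}=\lambda e_j+k_je(z_j). \tag{2.6}
$$

Hence

$$
e_{j-1}=p_je_j+q_je_{j+1},\qquad p_j=\frac{\lambda+k_j^2/\Gamma_j}{h_j},\quad q_j=\frac{k_jl_j}{\Gamma_jh_j}.
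$$

In $\mathbb C\times\mathbb R$ we have

$$
\mu(a_{j-1},1)=\lambda(a_j,-1)+(z_j,1), \tag{2.7}
$$

so $h_j\le\lambda+k_j$ and $p_j\ge(\lambda+k_j^2/2)/(\lambda+k_j)$. Thus $p_j\ge c:=\lambda/3$ always, and $p_j\ge2$ if $k_j\ge5$.

Suppose that $e_j\le1/4$, and let $d=1/(2\langle a_j\rangle\langle a_{j+1}\rangle)$. Then $\sqrt{\Gamma_j}\le1+d$. The inequality $\langle x\rangle-|x|\ge1/(2\langle x\rangle)$ gives

$$
|a_j+a_{j+1}|\le(1-d)(\langle a_j\rangle+\langle a_{j+1}\rangle).
$$

By (2.5), therefore,

$$
k_j+l_j\ge\Gamma_j,\qquad 1+G_j:=p_j+q_j\ge\frac{\lambda+k_j}{h_j}\ge1. \tag{2.8}
$$

**Step 2: the terms stay small.** Put $m_j=\min(e_j,e_{j+1})$. From $p_j\ge c$ we get $e_j\le e_{j-1}/c$, which is also trivially true for $j=L$. Hence $e_j\le m_{j-1}/c$. If $e_0\le c/4$, induction with (2.8) gives

$$
e_j\le\tfrac14,\qquad e_{j-1}\ge(1+G_j)m_j,\qquad m_j\le m_{j-1}.
$$

In particular, $e_j\le e_0/c$.

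If $k_j\ge1$, the second identity in (2.6) gives $e(z_j)\le2e_{j-1}$. If $k_j<1$, then $l_j\le k_j+\sqrt2<3$ by (2.5), and the first identity gives $e(z_j)\le e_j+3e_{j+1}$. In both cases $e(z_j)\le Ce_{j-1}$. We take $\delta_0$ small enough that all these quantities are at most $1/2$.

**Step 3: a summable excess.** Let $\sigma_j=e_{j-1}-m_j\ge0$. By Step 2,

$$
\frac{G_j}{1+G_j}\,e_{j-1}\le\sigma_j,\qquad |e_{j-1}-e_j|\le\sigma_j+\sigma_{j+1}, \tag{2.9}
$$

where the second inequality requires $j+1<L$. For $j\ge2$,

$$
e_{j-2}\ge p_{j-1}(m_j+\sigma_j)+q_{j-1}m_j\ge m_j+c\sigma_j .
$$

Since also $e_{j-1}=m_j+\sigma_j$, we obtain $m_{j-2}\ge m_j+c\sigma_j$. Summation yields $\sum\sigma_j\le Ce_0$.

**Step 4: the angles.** Let $\varphi_j$ be the $j$-th term in (2.4), and put $s(x)=\operatorname{Im}x/\langle x\rangle$. For $x\in\overline H$ with $e(x)\le1/2$ we have $\tan\vartheta=-2es/(1-2e^2)$. For two such points it follows that

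$$
|\vartheta(x)|\le Ce(x),\qquad |\vartheta(x)-\vartheta(x')|\le C\big(|e(x)-e(x')|+e(x)|s(x)-s(x')|\big). \tag{2.10}
$$

Thus $\varphi_j\le Ce_{j-1}$, which handles the last term of a finite chain. For the other terms it suffices to prove

$$
\varphi_j\le C(\sigma_j+\sigma_{j+1}). \tag{2.11}
$$

Let $\gamma\in(0,1)$ be a small number depending only on $\lambda$. If $G_j\ge\gamma$ or $G_{j+1}\ge\gamma$, then (2.9) gives $e_{j-1}\le C(\sigma_j+\sigma_{j+1})$, and (2.11) follows.

Otherwise $p_j,p_{j+1}<2$, so $k_j,k_{j+1}<5$. Then $\mu l_j/k_j=h_{j+1}<6$, and $k_j+l_j\ge1$ implies $k_j>\mu/7$. Drop the index from $k_j,h_j,G_j$, and consider the unit vectors

$$
V=\frac{(a_j,-1)}{\langle a_j\rangle},\qquad V'=\frac{(z_j,1)}{\langle z_j\rangle},\qquad V''=\frac{(a_{j-1},1)}{\langle a_{j-1}\rangle}.
$$

By (2.7) and (2.8), $hV''=\lambda V+kV'$ and $0\le\lambda+k-h\le G(\lambda+k)$. Therefore

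$$
\|V-V'\|^2=\frac{(\lambda+k)^2-h^2}{\lambda k}\le CG,
$$

with $C$ independent of $\gamma$. The last coordinates of $V$ and $V'$ have opposite signs, so $\langle a_j\rangle^{-2}+\langle z_j\rangle^{-2}\le CG$.

Now use $s(x)^2=1-e(x)^2-\langle x\rangle^{-2}$. For small $\gamma$, the numbers $s(a_j)$ and $s(z_j)$ have the same sign and modulus at least $1/2$. Hence

$$
|s(a_j)-s(z_j)|\le|s(a_j)^2-s(z_j)^2|\le|e_j-e(z_j)|+CG .
$$

The first two real coordinates of the identity

$$
(\lambda+k)(V''-V)=k(V'-V)+(\lambda+k-h)V''
$$

give

$$
|e(z_j)-e_j|\le C\big(|e_{j-1}-e_j|+Ge_{j-1}\big),\qquad |s(a_{j-1})-s(a_j)|\le|s(z_j)-s(a_j)|+G .
$$

Substituting in (2.10), we get $\varphi_j\le C(|e_{j-1}-e_j|+Ge_{j-1})$. By (2.9), this proves (2.11). ∎

For the next lemma, write $\Phi(a,b)=(\lambda a+a\oplus b)/\mu$. If $\lambda<1/4$, put $b_*=(1-4\lambda)^{-1/2}$.

**Lemma 2.2.** *Suppose that an infinite chain has $\inf e(a_j)>0$. Then $\lambda<1/4$, and either $a_j=b_*$ for all $j$ or $a_j\to\infty$. The initial pairs $(a_0,a_1)$ of such chains form a set of Hausdorff dimension at most two.*

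*Proof.* Let $e(a_j)\ge\kappa>0$ and $\rho_j=\operatorname{Re}a_j$. We have $\kappa\langle a_j\rangle\le\rho_j\le|a_j|$ and $\lambda\rho_j\le\mu\rho_{j-1}$. Also

$$
|z_j|\le\frac{\langle a_j\rangle\langle a_{j+1}\rangle}{\rho_j+\rho_{j+1}}\le\frac{\langle a_j\rangle}{\kappa}.
$$

Together with (2.3) and $|\arg a_j|\le\arccos\kappa$, these bounds keep the ratios $t_j=a_{j+1}/a_j$ in a compact subset of $\mathbb C\setminus(-\infty,0]$.

Put $r_j=\min(\rho_j,\rho_{j+1})$. By (2.1) and the Cauchy–Schwarz inequality,

$$
\operatorname{Re}z_j\ge\frac{\rho_j\rho_{j+1}}{\rho_j+\rho_{j+1}}+\frac{\rho_j+\rho_{j+1}}{|a_j+a_{j+1}|^2}\ge\frac{r_j}2+\frac{\kappa^2}{\rho_j+\rho_{j+1}} .
$$

If $\lambda\ge1/4$, then $\lambda+\frac12\ge\mu$, and (2.3) gives $\rho_{j-1}\ge r_j+\kappa^2/(\rho_j+\rho_{j+1})$. Thus $r_j$ is nonincreasing and $\rho_j$ is bounded. It follows that $r_{j-1}\ge r_{j+1}+d$ for a fixed $d>0$, which is impossible. Hence $\lambda<1/4$.

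The holomorphic map $S(a,b)=(\Phi(a,b),a)$ sends $H^2$ into itself, and sends $(a_j,a_{j+1})$ to $(a_{j-1},a_j)$. It fixes $(b_*,b_*)$, where the partial derivatives of $\Phi$ are $2\lambda/\mu$ and $\lambda/\mu$. Their sum is less than one, so this fixed point is attracting. By the theorems of Montel and Vitali, $S^j\to(b_*,b_*)$ uniformly on compact subsets of $H^2$. If $a_j\not\to\infty$, infinitely many pairs $(a_j,a_{j+1})$ lie in one such compact set. The chain is then constantly $b_*$.

Suppose that $a_j\to\infty$. In the coordinates $(\xi,t)=(1/a,b/a)$,

$$
S(\xi,t)=(\xi t',t'),\qquad t'=\frac{\mu(1+t)}{\lambda+(1+\lambda)t+\xi^2}.
$$

For $\xi=0$, the map $t\mapsto t'$ is a Möbius transformation $R$ with positive coefficients. It has a negative repelling fixed point and a positive attracting fixed point $\tau$, where

$$
(1+\lambda)\tau^2+(2\lambda-1)\tau-\mu=0. \tag{2.12}
$$

Here $\tau>1$ because $\lambda<1/4$.

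The set $\Lambda$ of limit points of $t_j$ is compact, satisfies $R(\Lambda)=\Lambda$, and avoids the negative axis. Hence $\Lambda=\{\tau\}$. The point $(0,\tau)$ is a saddle of $S$, with eigenvalues $\tau$ and $R'(\tau)$.

By the unstable manifold theorem [10, §6.2], a backward orbit converging to a saddle eventually lies on its local unstable manifold. Here that manifold is a smooth disc of real dimension two. So $(a_0,a_1)$ lies in one of countably many smooth images of parts of this disc. ∎

We now return to the method. Write $T(x_{-1},x_0)=(x_0,x_1)$. The symmetry $P\mapsto-P$ commutes with $T$ and exchanges the basins.

**Lemma 2.3.** *If $x_{n-1},x_n\in\overline H$ are not both imaginary, then all later iterates exist, lie in $H$, and converge to $1$. The symmetric statement holds for $-H$ and $-1$.*

*Proof.* We have $y_n\in H$, so $x_{n+1}\in H$ by (2.1). The same argument applies at each later step. Let $r=\max(|w(x_{n+1})|,|w(x_{n+2})|)<1$. The set $\{x:|w(x)|\le r\}$ is convex. By (1.3) and induction, $|w(x_{k+1})|\le r|w(x_k)|$ for $k\ge n+2$. ∎

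The basins are therefore open. Say that iterates *alternate* if consecutive real parts have strictly opposite signs. By Lemma 2.3, every $P\in J$ has one of the following types.

- $(\mathcal J_1)$ All iterates exist and are imaginary.
- $(\mathcal J_2)$ All iterates exist and alternate.
- $(\mathcal J_3)$ The method breaks down at some $x_n\ne\pm1$.
- $(\mathcal J_4)$ The method breaks down at some $x_n=\pm1$.

Likewise, if $x_{-1},\dots,x_n$ exist and $\operatorname{Re}x_n=0$, then either all of them are imaginary or $x_{-1},\dots,x_{n-1}$ alternate.

Equation (1.2) can be written as $y_n(x_{n+1}-x_n)=1-x_nx_{n+1}$. Hence alternating iterates give a chain

$$
a_j=\pm(-1)^jx_{N+j},\qquad z_j=\mp(-1)^jy_{N+j}.
$$

The functions $e$ and $\vartheta$ do not see these signs.

Let $W$ be the set of points of type $(\mathcal J_2)$ with $\inf e(x_n)>0$, and let $Z$ be the set of points of type $(\mathcal J_4)$. Lemma 2.2 describes $W$. At any other point of type $(\mathcal J_2)$, Lemma 2.1 gives $e(x_n)\to0$.

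The Jacobian of $T$ is $\mu(1-x_0^2)/(x_0+y_0)^2$. Moreover, if $x_k=\pm1$ and $x_{k+1}$ exists, then $x_{k+1}=x_k$ and the method converges. Consequently, $T^n$ is locally biholomorphic at every point of $J$ where it is defined.

**Lemma 2.4.** *Define $b_{-1}=b_0=1$ and $b_{j+1}=\Phi(b_j,b_{j-1})$.*

(a) *$Z=\{\pm(b_{j+1},-b_j):j\ge0\}$. The sequence $b_0,b_1,\dots$ increases strictly, to $\infty$ if $\lambda\ge1/4$ and to $b_*$ if $\lambda<1/4$.*

(b) *Every breakdown pair lies in the closure of both basins.*

(c) *$J$ is not a $C^1$ hypersurface near any point of $Z$.*

*Proof.* On $[1,\infty)^2$, the function $\Phi$ is increasing in its first variable and nondecreasing in its second. Also $b_1=(1+\lambda)/\mu>1$, and $\Phi(b,b)=b$ is equivalent to $(1-4\lambda)b^2=1$. This gives the monotonicity and the limits.

A breakdown at $x_n=\mp1$ forces $x_{n-1}=\pm b_1$. The earlier iterates alternate and are determined by (2.3). Conversely, $T(b_{j+1},-b_j)=(-b_j,b_{j-1})$ for $j\ge1$. This proves (a).

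As in [8] for the secant method, consider the two complex lines $x_0=-1$ and $y_0=1$, which cross at $P=(b_1,-1)$. Near $P$, and with $P$ removed, the first lies in $\mathcal A_-$ because $x_0=x_1=-1$. The second lies in $\mathcal A_+$ because $x_1=x_2=1$.

A real hyperplane contains only one complex direction. So a $C^1$ hypersurface through $P$ would cut one of these lines along an arc, which $J$ does not. Symmetry and the local biholomorphisms $T^j$ now give (b) and (c) on all of $Z$.

Finally, let $P$ have type $(\mathcal J_3)$, with $x_{N-1}+y_{N-1}=0$. The function

$$
\xi=\frac1{x_N}=\frac{x_{N-1}+y_{N-1}}{x_{N-1}y_{N-1}+1}
$$

is holomorphic near $P$, with $\xi(P)=0$ and $d\xi(P)\ne0$. Furthermore,

$$
\frac1{x_{N+1}}=\xi\,\frac{1+\lambda+\mu x_{N-1}\xi}{\lambda+\mu x_{N-1}\xi+\xi^2}. \tag{2.13}
$$

For small real $\xi\neq0$, both $x_N$ and $x_{N+1}$ have real parts with the sign of $\xi$. Lemma 2.3 completes (b). ∎

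Regard the iterates as functions of the starting pair, and introduce the complex linear forms $\omega_n=dx_n/(1-x_n^2)$. Logarithmic differentiation of (1.3) gives

$$
\omega_{n+1}=A_n\omega_n+B_n\omega_{n-1},\qquad A_n=1+\lambda\frac{1-x_n^2}{1-y_n^2},\quad B_n=\mu\frac{1-x_{n-1}^2}{1-y_n^2}.
$$

From now on, put $\varphi_n=|\vartheta(x_{n-1})-\vartheta(y_n)|+|\vartheta(x_n)-\vartheta(y_n)|$. This vanishes for imaginary iterates. If $\varphi_n<\pi/2$, then $|\arg A_n|,|\arg B_n|\le\varphi_n$.

Suppose that $\omega_N(v)$ and $\omega_{N+1}(v)$ are nonzero, with arguments in $[-\beta,\beta]$. Sectors of opening less than $\pi$ are convex. By induction, $\omega_n(v)\ne0$ and

$$
|\arg\omega_n(v)|\le\beta+\sum_{j=N+1}^{n-1}\varphi_j, \tag{2.14}
$$

as long as the right side is less than $\pi/2$.

**Lemma 2.5.** *Let $P\notin W$ have type $(\mathcal J_1)$ or $(\mathcal J_2)$. Then, at $P$,*

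$$
\liminf\|\omega_n\|>0,\qquad \frac{\omega_{n+1}}{\|\omega_{n+1}\|}-\frac{\omega_n}{\|\omega_n\|}\longrightarrow0 .
$$

*Proof.* Fix $0<\beta<\pi/4$. By Lemma 2.1, choose $N$ so that $\sum_{j>N}\varphi_j\le\beta$ and $e(x_j),e(y_j)\le1/2$ for $j\ge N$. The forms $\omega_N$ and $\omega_{N+1}$ are independent, so there is a vector $v$ on which both equal $1$.

Put $u_n=\omega_n(v)$. The two summands in $u_{n+1}=A_nu_n+B_nu_{n-1}$ have arguments in $[-\beta,\beta]$. Hence

$$
|u_{n+1}|^2\ge|A_nu_n|^2+|B_nu_{n-1}|^2. \tag{2.15}
$$

Since $|A_n|\ge1$, the sequence $|u_n|$ is nondecreasing. This proves the first assertion.

By (2.2) and $\mu x_{n-1}=y_n-\lambda x_n$,

$$
|B_n|\le C\left(1+\frac{|1-x_n^2|}{|1-y_n^2|}\right)\le C\operatorname{Re}A_n .
$$

Thus $|B_nu_{n-1}|\le C|A_nu_n|$. By (2.15), the numbers $\theta_n=B_nu_{n-1}/u_{n+1}$ satisfy $\sup|\theta_n|<1$. The forms $\pi_n=\omega_n/u_n$ obey

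$$
\pi_{n+1}-\pi_n=-\theta_n(\pi_n-\pi_{n-1}),
$$

so they converge to a form with value $1$ at $v$. As $|\arg u_n|\le\beta$, the norm of the difference in the statement has upper limit at most $2\beta$. Let $\beta\to0$. ∎

**Lemma 2.6.** *Let $P\in J\setminus(W\cup Z)$ and $0<\varepsilon<1$. There are a ball $U$ about $P$ and a complex linear form $\nu$ of norm one such that*

$$
\operatorname{Re}\nu(Q'-Q)\le\varepsilon\|Q'-Q\|\qquad\text{for all } Q\in U\cap\mathcal A_+,\ Q'\in U\cap\mathcal A_- .
$$

*Proof.* Fix $0<\delta\le\delta_0$ with $C_0\delta<\varepsilon/2$. We first find $N$, $U$ and $\nu$ with two properties.

(i) For $j=N,N+1$, the form $\omega_j$ extends holomorphically to $U$ without zeros, and $\big\|\omega_j/\|\omega_j\|-\nu\big\|<\varepsilon/2$ there.

(ii) At each point of $U$ where $x_{-1},\dots,x_{N+1}$ exist and alternate, $e(x_N)\le\delta$.

For types $(\mathcal J_1)$ and $(\mathcal J_2)$, these follow from Lemma 2.5, the limit $e(x_n)\to0$ at $P$, and continuity.

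For type $(\mathcal J_3)$, take $N$ and $\xi$ as in (2.13). The form $dx/(1-x^2)$ is invariant under $x\mapsto1/x$. So $\omega_N$ and $\omega_{N+1}$ extend to $P$, where they equal $d\xi$ and $\frac{1+\lambda}\lambda d\xi$. This gives (i). Alternation implies $\lambda|\operatorname{Re}x_N|\le\mu|\operatorname{Re}x_{N-1}|$, and hence $e(x_N)\le(\mu/\lambda)|x_{N-1}\xi|$. This gives (ii).

Suppose that $Q,Q'$ violate the conclusion, and put $v=Q'-Q$. By (i), throughout $U$,

$$
|\arg\omega_j(v)|\le\arccos\frac\varepsilon2\le\frac\pi2-\frac\varepsilon2,\qquad j=N,N+1 .
$$

Choose $n\ge N+2$ with $\operatorname{Re}x_n(Q)>0>\operatorname{Re}x_n(Q')$. The pairs for which $x_n$ does not exist lie on a complex algebraic curve, which has real dimension two. After an arbitrarily small translation, the segment $[Q,Q']$ avoids that curve.

The function $g(t)=\operatorname{Re}x_n(Q+tv)$ is then smooth, and $g(0)>0>g(1)$. At its first zero $t_0$ we have $g'(t_0)\le0$.

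At the point $Q+t_0v$, either all iterates up to $x_n$ are imaginary, or $x_N,\dots,x_n$ give a finite chain with $e(a_0)\le\delta$. In both cases $\sum_{j=N+1}^{n-1}\varphi_j<\varepsilon/2$, using Lemma 2.1 in the second. By (2.14), $\operatorname{Re}\omega_n(v)>0$. Since $x_n$ is imaginary there,

$$
g'(t_0)=(1+|x_n|^2)\operatorname{Re}\omega_n(v)>0,
$$

a contradiction. ∎

We can now state the analogue of Cayley's theorem.

**Theorem 2.7.** *Let $0<\lambda<1$.*

(a) *The basins $\mathcal A_+$ and $\mathcal A_-$ are open and connected.*

(b) *$J=\partial\mathcal A_+=\partial\mathcal A_-$.*

(c) *For every $P\in J\setminus(W\cup Z)$ and $\varepsilon>0$, the set $J$ coincides near $P$ with the graph of an $\varepsilon$-Lipschitz function over a real hyperplane.*

(d) *$J$ has Hausdorff dimension three. In particular, method (1.1) converges to a root from an open dense set of starting pairs of full Lebesgue measure.*

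*Proof.* (a) By Lemma 2.3, $\mathcal A_+$ is the increasing union of the open sets $U_n$ on which $T^n$ is defined and takes values in $H^2$. The map $T$ is birational, since $y_0=(1-x_0x_1)/(x_1-x_0)$. So $T^n$ is a biholomorphism between the complements of two algebraic curves $\Sigma$ and $\Sigma'$. The set $U_n\setminus\Sigma$ is the image of $H^2\setminus\Sigma'$ under $T^{-n}$, and is therefore connected. It is dense in $U_n$, so $U_n$ is connected, and so is $\mathcal A_+$.

(b) The basins are open and disjoint, so their boundaries lie in $J$. By symmetry, it remains to show that $J\subset\overline{\mathcal A_-}$. Imaginary pairs are limits of points of $(-H)^2$, and Lemma 2.4 covers breakdown pairs.

Let $P$ have type $(\mathcal J_2)$, and suppose that a ball $U$ of radius $r$ about $P$ misses $\mathcal A_-$. Then $U$ contains no breakdown pair, so every $x_n$ is holomorphic on $U$. After shrinking $U$, we have $x_k(U)\subset H$ for some $k\in\{-1,0\}$.

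We claim that $x_n(U)\subset H$ for all $n\equiv k\pmod2$. Suppose that $\operatorname{Re}x_n>0\ge\operatorname{Re}x_{n+2}$ at some point of $U$. Lemma 2.3 forces $\operatorname{Re}x_{n+1}<0$, and then places that point in $\mathcal A_-$. This proves the claim by induction.

If $P\notin W$, the Schwarz–Pick lemma gives $\|dx_n(P)\|\le2\operatorname{Re}x_n(P)/r$ for these $n$. By (2.2), $\|\omega_n(P)\|\le4e(x_n(P))/r$ for large such $n$. The right side tends to zero, contrary to Lemma 2.5. We have thus shown that $J\setminus W\subset\overline{\mathcal A_-}$.

If $P\in W$, it follows that $U\cap J\subset W$. This is a null set, so $U$ meets $\mathcal A_+$. The functions $x_{k+2j}:U\to H$ form a normal family and converge to $1$ on a nonempty open set. By Vitali's theorem, $x_{k+2j}(P)\to1$. This contradicts Lemma 2.2, since $b_*>1$.

(c) Take $U$ and $\nu$ from Lemma 2.6, and let $\mathcal C=\{v:\operatorname{Re}\nu(v)>\varepsilon\|v\|\}$. Suppose that $Q\in J\cap U$, $v\in\mathcal C$ and $Q+v\in U$. By (b), $Q$ is a limit of points of $\mathcal A_+$. The cone $\mathcal C$ is open, so Lemma 2.6 excludes $Q+v\in\overline{\mathcal A_-}=\mathcal A_-\cup J$. Hence $Q+v\in\mathcal A_+$. In the same way, $Q-v\in\mathcal A_-$ whenever $Q-v\in U$.

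Every line close to $P$ and parallel to the axis of $\mathcal C$ therefore passes from $\mathcal A_-$ to $\mathcal A_+$, and meets $J\cap U$ exactly once. No two points of $J\cap U$ differ by a vector in $\mathcal C$. So $J$ is locally a graph over $\{\operatorname{Re}\nu=0\}$, with Lipschitz constant $\varepsilon/\sqrt{1-\varepsilon^2}$. As $\varepsilon$ is arbitrary, (c) follows.

(d) The set $J\setminus(W\cup Z)$ is nonempty, since it contains the imaginary pairs. By (c), it is covered by countably many three-dimensional Lipschitz graphs contained in $J$. The set $Z$ is countable, and $W$ has dimension at most two. ∎

**Theorem 2.8.** *Let $0<\lambda<1$. Then $J$ is a $C^1$ hypersurface outside a locally finite subset of $\mathbb C^2$ if and only if $\lambda\ge1/4$. More precisely:*

(a) *If $\lambda\ge1/4$, the points near which $J$ is not a $C^1$ hypersurface are exactly the real points $\pm(b_{j+1},-b_j)$, $j\ge0$. They tend to infinity.*

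(b) *If $\lambda<1/4$, the points $\pm(b_{j+1},-b_j)$ are again singular. They accumulate at the two-cycle $\pm(b_*,-b_*)$ of $T$.*

*Proof.* Lemma 2.4 gives (b). It also shows, in case (a), that $Z$ is locally finite and consists of singular points.

If $\lambda\ge1/4$, then $W=\emptyset$ by Lemma 2.2. Near any point of $J\setminus Z$, therefore, $J$ is the graph of a Lipschitz function $f$, and Theorem 2.7(c) applies at every point of this graph. Thus the gradient of $f$, which exists almost everywhere, has oscillation tending to zero at every point. It has a continuous representative, so $f$ is $C^1$. ∎

**Remark 2.9.** The threshold $1/4$ can be read from the polynomial used in [1, Lemma 2.1]. For $F(x)=x^2-1$ and $x_0\ne0$, the constants of that paper are $K=M_1=1/(2|x_0|)$. The polynomial then factors as

$$
p(t)=K(1+\lambda)(t+1)(t-\alpha)(t+\tau).
$$

Here $\alpha\in(0,1)$ is the rate in the semilocal criterion of [1], and $\tau$ is the positive solution of (2.12). The root $-\tau$ plays no part in that criterion. It crosses $-1$ exactly at $\lambda=1/4$.

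## 3. NUMERICAL EXAMPLES

### 3.1. Example 1

Take $\lambda=1/2$, $x_{-1}=3$ and $x_0=-1/2$. The next iterates are

$$
x_1=\tfrac12,\qquad x_2=2,\qquad x_3=\tfrac{14}{13},\qquad x_4=\tfrac{449}{442}.
$$

In the notation of [1], $M_1=1$ and $\eta\ge|x_1-x_0|=1$. So the requirement $\alpha\le1-2M_1\eta$ of [1, (2.5)] fails.

The alternation stops at $x_1,x_2$, and Lemma 2.3 gives $x_n\to1$, although $x_0$ is closer to $-1$. By Theorem 2.7, alternation stops without breakdown for almost every complex starting pair.

### 3.2. Example 2

Table 1 lists the numbers that determine the first singular points of $J$.

*Table 1. The sequence $b_j$ below, at and above the threshold*

| $\lambda$ | $b_0$ | $b_1$ | $b_2$ | $b_3$ | $\lim b_j$ |
|---|---|---|---|---|---|
| $1/8$ | $1$ | $9/7$ | $65/49$ | $471/343$ | $\sqrt2$ |
| $1/4$ | $1$ | $5/3$ | $17/9$ | $59/27$ | $\infty$ |
| $1/2$ | $1$ | $3$ | $5$ | $9$ | $\infty$ |

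For $\lambda=1/2$, the pair $(9,-5)$ gives $x_1=3$, $x_2=-1$ and $y_2=1$, so the next step has the form $0/0$. For $\lambda=1/8$, the pair $(-\sqrt2,\sqrt2)$ gives $y_0=-3\sqrt2/4$ and $x_1=-\sqrt2$. This is the two-cycle of Theorem 2.8(b).

## 4. CONCLUSION

For complex quadratics with distinct roots and $0<\lambda<1$, the convergence domain of the secant-like method consists of two connected basins with a common three-dimensional boundary. This boundary is $C^1$ outside a locally finite set precisely when $\lambda\ge1/4$.

The results concern scalar quadratic equations. We have not decided whether the boundary has more than one derivative when $\lambda\ge1/4$, nor determined its full singular set when $\lambda<1/4$.
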